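\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mr}{\tau^{mr}}
\newcommand{\xlow}{\underline{x}}
\newcommand{\proofin}[1]{\noindent\emph{Proof.} Given in Appendix~\ref{#1}.\medskip}

\begin{document}

\title{How Smart Can a Transformation Be?\\
Mean Regret and the Evolution of Choice Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galeazzi and Franke showed that, among four representations of the payoffs of random symmetric $2\times2$ games, evolution favors regret when players use maximin. We ask what is selected when games have any number $n$ of actions and \emph{all} outcome-wise transformations of a player's own payoffs compete. These are the transformations that cannot see which payoffs in different columns belong to the same action. The payoffs in each column are assigned to the actions at random, as they are when payoffs are i.i.d.

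For maximin over pure actions, we characterize the best attainable fitness exactly in terms of \emph{mean regret}, the average shortfall from the actions that would have done better. An ironed version of mean regret, which does not depend on the payoff distribution, is exactly optimal whenever no ironing is needed. For bounded i.i.d.\ payoffs it earns a fraction tending to one, as $n$ grows, of the best attainable advantage over random play. Ordinary regret is its two-action case. For $n\ge3$ and i.i.d.\ payoffs with rich enough support, ordinary regret is unstable, and a player with a set of priors can match a Bayesian by such a transformation if and only if the set has an extreme point of full support. For symmetric sets of priors and bounded i.i.d.\ payoffs, we determine the best attainable advantage up to constant factors.
\end{abstract}

\section{Preamble}

\begin{quotation}
\textit{Human rational behavior [\dots] is shaped by a scissors whose two blades are the structure of task environments and the computational capabilities of the actor.} \cite{Sim90}
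\end{quotation}

A player who cannot put probabilities on her co-player's actions may fall back on judging each of her own actions by its worst outcome. This rule is crude, but it leaves open which outcomes feel worst. If natural selection cannot change the rule, it can still change the preferences to which the rule is applied.

We keep these two jobs separate throughout. Preferences evaluate outcomes one at a time, possibly by comparison with what else was on offer. The decision rule combines the outcomes of an action into a verdict on that action. Our question is how far the first can make up for the shortcomings of the second, and what preferences look like when they do so as well as possible.

\section{Intro}

Galeazzi and Franke \cite{GF15} proposed to let payoff transformations compete in a \emph{meta-game}, whose payoffs are averages over a whole class of games. They compared four transformations on symmetric $2\times2$ games and found that regret is the only stable one among \emph{security players}, who apply maximin to their subjective payoffs. Behind this comparison stands a general question: which transformations does selection favor? A contest among four candidates cannot tell us whether regret is special, and two actions are too few to separate regret from the many transformations that coincide with it there.

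We study the question for every number $n$ of actions and every closed convex set of beliefs. The competitors are all \emph{outcome-wise} transformations of a player's own payoffs. This class contains actual payoffs, regret, arbitrary utility functions, ranks, and normalizations by the mean or range of a column. It does not contain the altruistic and competitive types of \cite{GF15}. Players choose pure actions, and the payoffs in each column are assigned to the actions at random.

Our main finding is that selection among security players acts on \emph{mean regret}: the amount by which an outcome falls short of the average of the better outcomes in its column. The reason is that maximin is a procedure for discarding actions. Discarding a bad action does not deliver the best one, as ordinary regret would suggest. It delivers an average one among those that remain. We obtain four results.

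\begin{itemize}
\item The best attainable advantage of a security player over random play is an exact weighted sum of mean regrets (Proposition~\ref{prop:formula}). One explicit transformation, \emph{ironed mean regret}, attains it whenever mean regret is monotone within each column. In all other cases it loses at most the contribution of a single column (Theorem~\ref{thm:main}).
\item For $n\ge3$ and i.i.d.\ payoffs with rich enough support, both actual payoffs and regret are unstable even among security players (Corollary~\ref{cor:unstable}). In the same setting we characterize the sets of beliefs that some transformation can protect against Bayesians (Theorem~\ref{thm:full}).
\item For bounded i.i.d.\ payoffs we compute the best advantage of a security player asymptotically, including the constant. Ironed mean regret attains it. Actual payoffs and regret can earn an arbitrarily small fraction of it (Theorem~\ref{thm:large}).
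\item For bounded i.i.d.\ payoffs and a symmetric set of beliefs, the best advantage is determined up to constant factors by one integer, the largest support size of an extreme belief (Theorem~\ref{thm:span}).
\end{itemize}

\section{Evolution of preferences}

In the indirect evolutionary approach, players act on subjective utilities and reproduce according to objective payoffs, usually in one fixed game (\cite{DEY07}, \cite{AW13}). The meta-game of \cite{GF15} replaces that game by a random one. It is developed further in \cite{GF17} and \cite{Gal17}, where regret and actual payoffs are also compared under imprecise beliefs. Classic decision criteria are compared by simulation on various classes of decision problems in \cite{GG21}. These works rank short lists of given types. We know of no earlier result that optimizes over the transformation in this model.

Optimizing a utility function for a constrained chooser is a familiar idea in individual decision making, where the constraint is usually coarse or noisy perception (\cite{Rob01}, \cite{RB07}, \cite{SS16}). Here the constraint is the decision rule. Regret relative to the best forgone outcome goes back to \cite{Sav51}. Regret theories for larger menus are given in \cite{Sug93} and \cite{Qui94}, and the latter singles out preferences that depend only on the obtained and the best outcome. As a statistic, mean regret is the empirical mean residual life of reliability theory, and it is a close relative of the index of relative deprivation in \cite{Yit79}.

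Our proofs read maximin as elimination by aspects \cite{Tve72}. The performance of such procedures with binary attributes is studied in \cite{BCH08}, and finding an optimal order of cues for given data is NP-hard \cite{SM06}. We borrow adjacent interchanges from scheduling \cite{Smi56}. Pooling an index that is not monotone is likewise an old device (\cite{Sid75}, \cite{Git79}), which we call ironing after \cite{Mye81}. Our contribution is to show that the design of preferences for a security player has this structure, and to identify the index.

\section{The model}

A symmetric game $G$ with action set $A=\{1,\dots,n\}$, $n\ge2$, is a matrix $\pi$, where $\pi(i,j)$ is the fitness obtained by playing $i$ against $j$. We describe it in two steps. The \emph{context} $C=(x_{jk})$ lists the payoffs of each column $j$ in increasing order, $x_{j1}\le\dots\le x_{jn}$. The \emph{arrangement} $\rho=(\rho_1,\dots,\rho_n)$ consists of permutations of $A$ such that
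\[
\pi(i,j)=x_{j,\rho_j(i)} .
\]
We call the pair $(j,k)$ a \emph{slot}, and say that action $i$ \emph{holds} the slots $(j,\rho_j(i))$.

An \emph{environment} draws a context from an arbitrary distribution with finite means, and then draws the arrangement uniformly and independently. The main example, as in \cite{GF15}, has i.i.d.\ payoffs with a distribution $F$.\footnote{Equal payoffs in a column are then ranked at random, and the ranks count as part of the game. A type may thus treat equal payoffs differently, which only enlarges the class of competitors.} We call an environment \emph{rich} if it is i.i.d.\ and the support of $F$ contains $2n+1$ equally spaced points. This holds if the support contains an interval, or if it is $\{0,1,\dots,N\}$ with $N\ge2n$.

\subsubsection*{Subjective preference types}

A preference type $\tau$ assigns a subjective payoff matrix $\tau(G)$ to each game. Some restriction is needed. Otherwise $\tau$ could write the average of each row into all cells of that row, and the decision rule would have nothing left to do. We call $\tau$ \emph{outcome-wise} if
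\[
\tau(G)(i,j)=t_{j,\rho_j(i)}(C)
\]
for some real array $t(C)=(t_{jk}(C))$ that depends measurably on the context.

The value of an outcome may therefore depend on its payoff, on the co-player's action, and on the payoffs available in every column. It may not depend on which payoffs in different columns belong to the same action. We require no monotonicity or continuity. The actual payoff type $\tau^\pi$ has $t_{jk}=x_{jk}$, and the regret type $\tau^{reg}$ has $t_{jk}=x_{jk}-x_{jn}$. From now on, all preference types are outcome-wise.

\subsubsection*{Epistemic types}

An epistemic type is a nonempty closed convex set $\Gamma\subseteq\Delta(A)$ of beliefs about the co-player's action. The two types of \cite{GF15} are $\{\bar\mu\}$, where $\bar\mu$ is the flat belief, and \emph{radical uncertainty}, $\Gamma=\Delta(A)$. We abbreviate the latter by $\Delta$.

\subsubsection*{Choice principles}

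A player type is a pair $\lambda=(\tau,\Gamma)$. Following \cite{GS89}, it evaluates a row $y$ of subjective payoffs by
\[
V_\Gamma(y)=\min_{q\in\Gamma}q\cdot y ,
\]
and plays a pure action of highest value, breaking ties uniformly and privately. Let $\Lambda$ be the set of all player types, and let $\Lambda_\Gamma$ consist of those with epistemic type $\Gamma$. The security players are the members of $\Lambda_\Delta$. We refer to $(\tau^\pi,\{\bar\mu\})$ as the \emph{Bayesian}.

Let $p_{jk}$ be the probability, over the arrangement and the tie-breaking, that the chosen action holds slot $(j,k)$. It depends only on $\Gamma$ and the array $t$. The \emph{gain} of $\lambda$ in context $C$ and its \emph{advantage} in the environment are
\[
g(\lambda,C)=\sum_{j,k}\Big(p_{jk}-\frac1n\Big)x_{jk},
\qquad
\gamma(\lambda)=\E\,g(\lambda,C).
\]
When $\Gamma$ is understood, we also write $g(\tau,C)$ or $g(t,C)$. Let $U(\lambda,\lambda')$ be the meta-game payoff, that is, the expected fitness of $\lambda$ against $\lambda'$. Let $U_0$ be the expected fitness when both players choose uniformly at random.

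\begin{proposition}\label{prop:neutral}
In every environment, $U(\lambda,\lambda')=U_0+\gamma(\lambda)/n$ for all $\lambda,\lambda'\in\Lambda$.
\end{proposition}

\proofin{app:neutral}

So a type is neutrally stable within a subset of $\Lambda$ exactly when it maximizes $\gamma$ on that subset, and we then simply call it \emph{stable}.\footnote{Strict evolutionary stability \cite{May82} is impossible in $\Lambda_\Gamma$, because distinct types can behave identically.} Every other type is strictly dominated in the meta-game. On any finite set of types, the replicator dynamics started with all types present eliminates those that do not maximize $\gamma$.

For a given $\Gamma$, only finitely many arrays $(p_{jk})$ can occur. Hence there is a best gain $g^*_\Gamma(C)=\max_t g(t,C)$, and a maximizing array can be selected measurably. The resulting type is stable in $\Lambda_\Gamma$ in every environment. We denote its advantage by $\gamma^*_\Gamma$.

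\begin{remark}\label{rem:two}
The Bayesian chooses an action with maximal row sum, so it is always stable in $\Lambda$. For $n=2$, the regret minimizer $(\tau^{reg},\Delta)$ behaves exactly like the Bayesian.
\end{remark}

\noindent Indeed, let $d_j=\pi(1,j)-\pi(2,j)$. The regret minimizer strictly prefers action $1$ if and only if $\max(d_1,d_2,0)>\max(-d_1,-d_2,0)$, which is equivalent to $d_1+d_2>0$. The same holds for action $2$ with the signs reversed.\footnote{Under uniform tie-breaking, the small differences between these types in the simulated table of \cite{GF15} must therefore be sampling error.}

\section{Results}

We begin with competition among security players and then admit all epistemic types. The last two parts measure how much transformations can achieve as games grow.

\subsubsection*{Radical uncertainty}

Let $m_{jk}$ be the average of $x_{jk},\dots,x_{jn}$. The \emph{mean regret} of a slot is
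\[
r_{jk}=m_{j,k+1}-x_{jk}=\frac{1}{n-k}\sum_{l>k}(x_{jl}-x_{jk})\quad(k<n),
\qquad r_{jn}=0 .
\]
With two actions this is ordinary regret. With three the two notions already disagree. The payoff $0$ has a larger regret in the column $(0,4,10)$ than in the column $(0,8,8)$, but a smaller mean regret, $7$ against $8$.

An \emph{elimination order} $\sigma$ is a linear order of the slots in which $(j,k)$ always precedes $(j,k+1)$. We identify it with any array $t$ that is strictly increasing along it. A security player with these preferences can find her action as follows. She \emph{opens} the slots one by one in the order $\sigma$, eliminates the holder of each opened slot if it is still in the running, and stops as soon as only one action is left. Put
\[
h_k=\frac1{n-k+1},
\qquad
w_{jk}(\sigma)=h_k\,\Prob\big(\text{slot $(j,k)$ is opened}\big),
\qquad
H_n=\sum_{l=1}^n\frac1l .
\]
The weights $w_{jk}(\sigma)$ do not depend on the payoffs.

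\begin{proposition}\label{prop:formula}
For every context $C$ and every elimination order $\sigma$, a security player's gain satisfies
\[
g(\sigma,C)=\sum_{j,k}w_{jk}(\sigma)\,r_{jk},
\qquad\text{and}\qquad
\sum_{j,k}w_{jk}(\sigma)=H_n-1 .
\]
Moreover, $g^*_\Delta(C)=\max_\sigma g(\sigma,C)$.
\end{proposition}

\proofin{app:formula}

An elimination order thus has a fixed budget of weight, $H_n-1$, and each unit spent on an outcome returns the mean regret of that outcome. This suggests that the outcomes with the largest mean regret should feel worst. Call a context \emph{regular} if $r_{j1}\ge\dots\ge r_{jn}$ in every column. All contexts are regular when $n=2$. For any $n$, a context is regular if the gaps $x_{j,k+1}-x_{jk}$ are nonincreasing in $k$.

In an irregular context, an outcome of large mean regret can be reached only by first opening the worse outcomes of its column, so these have to be valued together. For $0\le k\le n-1$ let
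\[
u_k=\sum_{l\le k}h_l,
\qquad
R_j(k)=\sum_{l\le k}h_l\,r_{jl}.
\]
Let $\hat R_j(k)$ be the value at $u_k$ of the least concave function on $[0,u_{n-1}]$ that lies above all the points $(u_l,R_j(l))$. The \emph{ironed mean regret} is the slope of this function:
\[
\hat r_{jk}=\frac{\hat R_j(k)-\hat R_j(k-1)}{h_k}\quad(k<n),
\qquad \hat r_{jn}=0 .
\]
It is computed from column $j$ alone, and it equals $r_{jk}$ in regular contexts. The \emph{mean regret type} $\mr$ has subjective payoffs $-\hat r_{jk}$, perturbed slightly so that slots of equal value are ordered first by $j$ and then by $k$. We measure the irregularity of a context by
\[
\delta(C)=\max_{j,k}\big(\hat R_j(k)-R_j(k)\big).
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$. For security players, every outcome-wise type $\tau$ and every context $C$ satisfy
\[
g(\mr,C)\ \ge\ g(\tau,C)-\delta(C).
\]
Here $\delta(C)=0$ if $C$ is regular, and $\delta(C)\le\max_j(x_{jn}-m_{j1})$ always. In particular:
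\begin{enumerate}[(i)]
\item $(\mr,\Delta)$ is stable in $\Lambda_\Delta$ in every environment whose contexts are regular;
\item in every environment with payoffs in an interval of length $D$, no type in $\Lambda_\Delta$ exceeds the fitness of $(\mr,\Delta)$ by more than $D/n$.
\end{enumerate}
\end{theorem}

\proofin{app:main}

The type $\mr$ uses no knowledge of the environment, while its competitors may be tailored to it. For $n=3$ the definitions give $\delta(C)=\max_j(r_{j2}-r_{j1})^+/5\le D/10$, so the bound in (ii) improves to $D/30$. Theorem~\ref{thm:large} will show that, in large games with bounded i.i.d.\ payoffs, the loss is negligible compared with the advantage itself.

The bound on gains does not use that the number of columns is $n$. So in problems with two actions and any number of equally likely states, ordinary regret, with ties broken as in $\mr$, is exactly the best transformation for a security player.

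\begin{remark}\label{rem:third}
In irregular contexts, the best relative order of two columns can depend on a third column.
\end{remark}

\noindent Let $n=3$, and let the first two columns be $(0,0,10)$ and $(0,8,8)$. We use Proposition~\ref{prop:formula} to compare the best order in which slot $(1,1)$ precedes slot $(2,1)$ with the best order in which it follows. If the third column is $(0,0,0)$, their gains are $20/3$ and $6$. If it is $(-100,0,0)$, their gains are $330/9$ and $334/9$. Hence no index computed column by column yields an optimal elimination order in every context.

In rich environments, regular contexts have enough weight to unseat the classic types as soon as there is a third action.

\begin{corollary}\label{cor:unstable}
Let $n\ge3$ and let the environment be rich. Suppose that
\[
\tau(G)(i,j)=\phi\big(\pi(i,j),\ \max_l\pi(l,j)\big),
\]
where $\phi$ is measurable and nondecreasing in its first argument. Then, among security players, $\tau$ is strictly dominated by the type that uses $\mr$ in regular contexts and $\tau$ in all others. In particular, neither $\tau^\pi$ nor $\tau^{reg}$ is stable in $\Lambda_\Delta$.
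\end{corollary}

\proofin{app:unstable}

Selection therefore favors sensitivity to forgone outcomes other than the best one. This is the sensitivity that the regret theory of \cite{Qui94} rules out.

\subsubsection*{Full competition}

By Remark~\ref{rem:two}, regret removes the entire cost of radical uncertainty in $2\times2$ games. We now determine which epistemic types can be repaired in this way in larger games.

\begin{theorem}\label{thm:full}
Let $n\ge3$ and fix a rich environment. For an epistemic type $\Gamma$, the following are equivalent:
\begin{enumerate}[(i)]
\item for some outcome-wise $\tau$, the type $(\tau,\Gamma)$ is stable in $\Lambda$ in this environment;
\item for some outcome-wise $\tau$, the type $(\tau,\Gamma)$ is stable in $\Lambda$ in every environment;
\item some extreme point of $\Gamma$ gives positive probability to every action.
\end{enumerate}
For $n=2$, statement (ii) holds for every $\Gamma$ that does not consist of a single point mass.
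\end{theorem}

\proofin{app:full}

The survival of radically uncertain players alongside Bayesians in \cite{GF15} is thus peculiar to two actions. With three or more, in a rich environment, the Bayesian strictly dominates all of $\Lambda_\Delta$.

Imprecise beliefs as such need not be selected against, however. For every $\epsilon\in(0,1]$, the set $(1-\epsilon)\Delta(A)+\epsilon\bar\mu$ can be repaired completely. The repair exploits the familiar trade-off between beliefs and state-dependent utility. It shifts the columns so far apart that the player's worst-case belief is nearly the same for all actions, and it rescales them to cancel that belief.

\subsubsection*{Large games}

In the rest of this section, payoffs are i.i.d.\ with a fixed distribution $F$ that is bounded and not a point mass. Let $\bar x$ be its mean, $\xlow$ the minimum of its support, and $Q$ its quantile function. Logarithms are natural. Define
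\[
\psi(p)=\frac1p\int_{1-p}^1Q(v)\,dv-\bar x,
\qquad
K(F)=\sup_{0<p<1}\frac{\psi(p)}{\log(1/p)} .
\]
Keeping only the best fraction $p$ of a column gains $\psi(p)$ and uses about $\log(1/p)$ of the budget in Proposition~\ref{prop:formula}. So $K(F)$ is the best rate of return. It is finite and at least $\bar x-\xlow$.

\begin{theorem}\label{thm:large}
Let payoffs be i.i.d.\ with a bounded nondegenerate distribution $F$. Then
\[
\lim_{n\to\infty}\frac{\gamma^*_\Delta}{\log n}
=\lim_{n\to\infty}\frac{\gamma(\mr,\Delta)}{\log n}
=K(F).
\]
For $\tau\in\{\tau^\pi,\tau^{reg}\}$, the limit of $\gamma(\tau,\Delta)/\log n$ is $\bar x-\xlow$ if $F$ has no atoms, and $0$ if $F$ has finite support.
\end{theorem}

\proofin{app:large}

For payoffs in $\{0,\dots,N\}$, as in \cite{GF15}, the two classic types end up indifferent among all actions and earn a vanishing share of what mean regret earns. Their weakness is not only a matter of ties. Suppose $F$ spreads mass $1-\epsilon$ uniformly on $[0,\epsilon]$ and mass $\epsilon$ uniformly on $[1-\epsilon,1]$. Their limiting share is then at most $2\epsilon\log(1/\epsilon)/(1-3\epsilon)$, which is arbitrarily small for small $\epsilon$.

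For the uniform distribution on an interval, on the other hand, $K(F)=\bar x-\xlow$. There the classic types are optimal to first order, although by Corollary~\ref{cor:unstable} they are unstable for every $n\ge3$.

\subsubsection*{Degrees of uncertainty}

Call $\Gamma$ \emph{symmetric} if it is invariant under permutations of the co-player's actions. Let $s(\Gamma)$ be the largest number of actions in the support of an extreme point of $\Gamma$. Radical uncertainty has $s(\Gamma)=1$, and the flat belief has $s(\Gamma)=n$. For an integer $s$ in between, the set $\{q:q_j\le1/s\text{ for all }j\}$ has $s(\Gamma)=s$. It describes a player who averages the $s$ worst outcomes of each action.

\begin{theorem}\label{thm:span}
Let payoffs be i.i.d.\ with a bounded nondegenerate distribution $F$. There are constants $c_1,c_2>0$, depending only on $F$, such that for every $n\ge2$ and every symmetric epistemic type $\Gamma$,
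\[
c_1\sqrt{\big(s(\Gamma)+\log n\big)\log n}\ \le\ \gamma^*_\Gamma\ \le\ c_2\sqrt{\big(s(\Gamma)+\log n\big)\log n}.
\]
\end{theorem}

\proofin{app:span}

Once its preferences have adapted, a symmetric epistemic type therefore earns a share of order $\sqrt{(s(\Gamma)+\log n)/n}$ of the Bayesian's advantage. Up to constant factors, no other feature of the set of beliefs matters, not even its size.

\section{Conclusion}

The evolutionary case for regret in \cite{GF15} combines two facts. Regret is the best representation for a security player with two actions, and it makes her as fit as a Bayesian. We have shown that these facts come apart in larger games. The first extends to any number of actions if regret is replaced by ironed mean regret, exactly in regular contexts and up to one column's contribution otherwise. The second fails in rich environments from three actions on. Whether a set of beliefs can be repaired then depends only on the supports of its extreme points.

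Three limits of the analysis remain. In irregular contexts we have the exact optimum only as a finite maximization, and Remark~\ref{rem:third} shows that a closed form would have to involve several columns at once. We have not considered maximin over mixed actions. Finally, types that use the co-player's payoffs fall outside Proposition~\ref{prop:neutral}, because their fitness can depend on whom they meet. Our stability claims do not cover invasions by such types.

\appendix

\section{Appendix}

Throughout, $I$ is the chosen action and
\[
S_i=\sum_j\big(\pi(i,j)-m_{j1}\big).
\]
Thus $\sum_iS_i=0$, and the gain is $\E[S_I\mid C]$.

\subsection{Proof of Proposition~\ref{prop:neutral}}\label{app:neutral}

Let $I$ and $I'$ be the choices of $\lambda$ and $\lambda'$. Let $\omega$ be an independent uniform permutation of $A$. Form a new game $\pi'$ by giving the slots of each action $i$ to action $\omega(i)$, so that $\pi'(\omega(i),j)=\pi(i,j)$. The new game has the same context and the same distribution as the old one. Both types evaluate an action through the context and the slots it holds, so $\omega(I)$ and $\omega(I')$ are distributed as their choices in the new game. Hence
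\[
U(\lambda,\lambda')=\E\,\pi'\big(\omega(I),\omega(I')\big)=\E\,\pi\big(I,\omega(I')\big)=\frac1n\,\E\sum_j\pi(I,j)=U_0+\frac{\gamma(\lambda)}n .
\]
The third equality holds because $\omega(I')$ is uniform given $\pi$, $I$ and $I'$. \qed

\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

Fix the context. Call an array \emph{sorted} if $t_{j1}\le\dots\le t_{jn}$ for all $j$.

\begin{lemma}\label{lem:sort}
For any epistemic type, sorting each column of an array does not decrease the gain.
\end{lemma}

\begin{proof}
Suppose $k<l$ and $t_{jk}>t_{jl}$. Exchanging the holders of $(j,k)$ and $(j,l)$ is a bijection on arrangements. Since $V_\Gamma$ is monotone, this exchange does not lower the value of the former holder of $(j,l)$, and it does not raise the value of any other action. So that holder is chosen with at least the same probability as before. It follows that $p_{jk}\ge p_{jl}$.

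Now exchange the numbers $t_{jk}$ and $t_{jl}$. This exchanges $p_{jk}$ with $p_{jl}$ and leaves all other probabilities unchanged. The gain changes by $(p_{jk}-p_{jl})(x_{jl}-x_{jk})\ge0$. Finitely many such exchanges sort the array.
\end{proof}

\begin{lemma}\label{lem:ties}
For a security player and any array $t$, some elimination order has at least the gain of $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sort} we may assume that $t$ is sorted. Let $t'$ be a random array with distinct entries that keeps all strict inequalities of $t$ and orders slots of equal value uniformly at random. We show that $\E\,g(t',C)\ge g(t,C)$. Some realization of $t'$ is then at least as good as $t$, and sorting it gives the required order.

Given the arrangement, let $\theta$ be the maximin value under $t$ and $W$ the set of actions attaining it. Let $c_i\ge1$ be the number of slots of value $\theta$ held by $i\in W$. Under $t'$, the choice is the member of $W$ whose first slot of value $\theta$ comes last. The probability $\alpha_i$ that this is $i$ depends only on the counts $(c_l)_{l\in W}$, and $\alpha_i\ge\alpha_{i'}$ whenever $c_i\le c_{i'}$. The difference in gains is the expectation of
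\begin{equation}\label{eq:pairs}
\sum_{i\in W}\Big(\alpha_i-\frac1{|W|}\Big)S_i
=\frac1{|W|}\sum_{\substack{i,i'\in W\\ i<i'}}(\alpha_i-\alpha_{i'})(S_i-S_{i'}).
\end{equation}

Fix $i<i'$. Condition on $\theta$, on a set $W$ containing $i$ and $i'$, and on the slots of all other actions. Two slots remain in each column $j$, both of value at least $\theta$. Put $\xi_j=1$ if $i$ holds the one of higher rank, and $\xi_j=-1$ otherwise. Then $S_i-S_{i'}=\sum_jd_j\xi_j$ with fixed numbers $d_j\ge0$.

Let $J$ be the set of columns in which exactly one of the two slots has value $\theta$. Since $t$ is sorted, that slot has the lower rank. So $Z=\sum_{j\in J}\xi_j$ equals $c_{i'}-c_i$, while $c_i+c_{i'}$ is fixed. The conditional law of $\xi$ is uniform on the sign vectors with $c_i,c_{i'}\ge1$, which is a condition on $Z$ alone. Moreover, $\alpha_i-\alpha_{i'}=\chi(Z)$ for a function with $Z\chi(Z)\ge0$.

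For $j\notin J$ we get $\E[\chi(Z)\xi_j]=0$. For $j\in J$, symmetry gives $\E[\chi(Z)\xi_j]=\E[Z\chi(Z)]/|J|\ge0$. Every pair therefore contributes a nonnegative amount to the expectation of \eqref{eq:pairs}.
\end{proof}

Lemma~\ref{lem:ties} proves the last claim of the proposition. Now fix an elimination order $\sigma$. An action is eliminated at its subjectively worst slot, so the last remaining action is the maximin action. Let $\kappa_j$ be the number of slots of column $j$ that have been opened when the procedure stops. We have $\kappa_j\le n-1$.

At any stage, given the holders of the opened slots, the unopened slots of column $j$ are assigned uniformly to the actions that hold no opened slot of that column. These include all remaining actions. So, given the history at the stop, the survivor's expected payoff in column $j$ is $m_{j,\kappa_j+1}$.

From $(n-k+1)m_{jk}=x_{jk}+(n-k)m_{j,k+1}$ we obtain $m_{j,k+1}-m_{jk}=h_kr_{jk}$, and hence
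\begin{equation}\label{eq:R}
R_j(k)=m_{j,k+1}-m_{j1}.
\end{equation}
Therefore
\begin{equation}\label{eq:gain}
g(\sigma,C)=\E\sum_jR_j(\kappa_j)=\sum_{j,k}h_kr_{jk}\,\Prob(\kappa_j\ge k)=\sum_{j,k}w_{jk}(\sigma)\,r_{jk}.
\end{equation}

Suppose that $N\ge2$ actions remain and slot $(j,k)$ is opened. Its holder is uniform among $n-k+1$ actions, which include the $N$ remaining ones. So one of these is eliminated with probability $Nh_k$, in which case $H_N$ falls by $1/N$. The expected fall of $H_N$ is thus $h_k$. Over the whole procedure, $H_N$ falls from $H_n$ to $1$. Hence
\begin{equation}\label{eq:budget}
\sum_{j,k}w_{jk}(\sigma)=\E\sum_ju_{\kappa_j}=H_n-1 ,
\end{equation}
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:index}
Let $z_{jk}$ be nonincreasing in $k$, and let $\sigma^*$ be an elimination order along which $z$ is nonincreasing. Then $\sigma^*$ maximizes $\sum_{j,k}w_{jk}(\sigma)z_{jk}$ over all elimination orders $\sigma$.
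\end{lemma}

\begin{proof}
For a set $B$ of slots, let $N(B)$ be the number of actions that hold no slot in $B$. A slot is opened if and only if $N(B)\ge2$ for the set $B$ of its predecessors.

If $\sigma\ne\sigma^*$, then $\sigma$ has two adjacent slots, $(j,k)$ followed by $(j',k')$, that $\sigma^*$ orders the other way. They lie in different columns, so swapping them gives another elimination order. Also $z_{j'k'}\ge z_{jk}$.

Let $B$ be the set of slots preceding both, and put $f=\Prob(N(B)\ge2)$ and $f_2=\Prob(N(B)=2)$. When exactly two actions remain, opening $(j,k)$ stops the procedure with probability $2h_k$. When more remain, it cannot stop the procedure. So under $\sigma$ the two slots contribute
\[
h_kz_{jk}\,f+h_{k'}z_{j'k'}\,(f-2h_kf_2).
\]
After the swap, their contribution is given by the same expression with the roles reversed. All other weights are unchanged. The swap therefore changes the sum by
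\[
2h_kh_{k'}f_2\,(z_{j'k'}-z_{jk})\ge0 .
\]
Finitely many such swaps turn $\sigma$ into $\sigma^*$.
\end{proof}

Since $R_j$ is nondecreasing, \eqref{eq:R} gives
\[
0\le R_j(k)\le\hat R_j(k)\le R_j(n-1)=x_{jn}-m_{j1}.
\]
This proves the general bound on $\delta(C)$. Together with concavity, it also shows that $\hat r_{j1}\ge\dots\ge\hat r_{j,n-1}\ge0=\hat r_{jn}$. In a regular context the slopes $r_{jk}$ are already nonincreasing, so $\hat R_j=R_j$ and $\delta(C)=0$.

The type $\mr$ thus induces an elimination order $\sigma^*$ along which $\hat r$ is nonincreasing. Slots of one column with the same value of $\hat r$ are consecutive in $\sigma^*$. Let $\kappa_j^*$ be the counts at the stop under $\sigma^*$, and consider any column $j$ other than that of the last opened slot. Then $\kappa^*_j$ is $0$, or $n-1$, or a point at which the slope of the concave majorant drops strictly. At all such points the least concave majorant touches $R_j$. Hence
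\begin{equation}\label{eq:onecolumn}
\sum_j\hat R_j(\kappa_j^*)\le\sum_jR_j(\kappa_j^*)+\delta(C).
\end{equation}
For any elimination order $\sigma$, we now use \eqref{eq:gain}, Lemma~\ref{lem:index} and \eqref{eq:onecolumn} in turn:
\begin{align*}
g(\sigma,C)&\le\E\sum_j\hat R_j(\kappa_j)=\sum_{j,k}w_{jk}(\sigma)\,\hat r_{jk}\\
&\le\sum_{j,k}w_{jk}(\sigma^*)\,\hat r_{jk}=\E\sum_j\hat R_j(\kappa^*_j)\le g(\sigma^*,C)+\delta(C).
\end{align*}
Lemma~\ref{lem:ties} extends this bound to all arrays. Claims (i) and (ii) follow from Proposition~\ref{prop:neutral}. \qed

\subsection{Proof of Corollary~\ref{cor:unstable}}\label{app:unstable}

By Theorem~\ref{thm:main}, it suffices to show that $\tau$ is not optimal on a set of regular contexts of positive probability. After an increasing affine change of units, the support of $F$ contains the integers $-2n,\dots,0$.

For $a\in\{1,2\}$, define a context $C^a$ by
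\[
x_{j1}=-2n,\qquad x_{jk}=-b_j(n-k)\quad(k\ge2),
\]
where $b_a=2$ and $b_j=1$ for $j\ne a$. Then
\[
r_{j1}=2n-\frac{b_j(n-2)}2\ge n+2,
\qquad
r_{jk}=\frac{b_j(n-k+1)}2\le n-1\quad(2\le k<n).
\]
So in every context close enough to $C^a$, payoffs are strictly increasing and mean regrets are strictly decreasing within each column. Since $n\ge3$, the $n-1$ slots $(j,1)$ with $j\ne a$ also have strictly larger mean regret than all other slots. Under $\mr$ they come first. They are always opened, because each opening eliminates at most one action. Hence $p_{j1}=0$ for $j\ne a$ under $\mr$.

Any array $t$ that is optimal in such a context must also have $p_{j1}=0$ for all $j\ne a$. To see this, raise all the payoffs $x_{j1}$, $j\ne a$, by the same small $\epsilon>0$. The context stays regular and the order of $\mr$ is unchanged, so that order stays optimal. But the gain of the same array $t$ now exceeds its gain by $\epsilon\sum_{j\ne a}p_{j1}$. This sum must therefore vanish.

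Now let $t$ be the array of $\tau$, which is sorted. For $i\in\{1,2\}$ put
\[
\theta_i=\min\Big(t_{i1},\ \min_{j\ne i}t_{jn}\Big).
\]
Suppose $t$ is optimal in a context near $C^2$. Take an arrangement in which every action $j$ holds $(j,1)$, and action $1$ holds $(j,n)$ for all $j\ne1$. By the previous paragraph, action $2$ is the only maximin action. Its worst subjective payoff is at most $\theta_2$, and that of action $1$ equals $\theta_1$. So $\theta_2>\theta_1$. Symmetrically, optimality near $C^1$ requires $\theta_1>\theta_2$.

By the form of $\tau$, the numbers $\theta_1$ and $\theta_2$ depend only on the extreme payoffs $x_{j1},x_{jn}$. Take small boxes of equal radius around $C^1$ and $C^2$. Both have positive probability. Conditional on either box, the $x_{jk}$ are independent, and each has law $F$ conditioned on its interval. So $(\theta_1,\theta_2)$ has the same conditional law in both boxes. One of the events $\theta_2\le\theta_1$ and $\theta_1\le\theta_2$ has conditional probability at least $1/2$. In the corresponding box, $\tau$ fails to be optimal with at least that probability. \qed

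\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

We use Straszewicz's theorem \cite[Theorem~18.6]{Roc70}: every extreme point of a closed convex set in $\mathbb R^n$ is a limit of exposed points. An exposed point is the unique minimizer over the set of some linear function.

\begin{lemma}\label{lem:emulate}
Suppose that the support of some extreme point of $\Gamma$ contains $J\subseteq A$. For any numbers $z_{jk}$, $j\in J$, there is an array $t$, depending measurably on $z$, such that in every arrangement each chosen action $i$ maximizes $\sum_{j\in J}z_{j,\rho_j(i)}$.
\end{lemma}

\begin{proof}
By Straszewicz's theorem, there are $q\in\Gamma$ and $c\in\mathbb R^n$ such that $q_j>0$ for all $j\in J$, and $q$ is the unique minimizer of $q'\cdot c$ over $q'\in\Gamma$. Fix $y\in\mathbb R^n$, and let $q^L$ attain $V_\Gamma(Lc+y)$. By compactness and uniqueness, $q^L\to q$ as $L\to\infty$. Since
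\[
q^L\cdot y\le V_\Gamma(Lc+y)-L\,q\cdot c\le q\cdot y ,
\]
the middle term tends to $q\cdot y$.

Put $t_{jk}=Lc_j+z_{jk}/q_j$ for $j\in J$, and $t_{jk}=Lc_j$ otherwise. After subtracting $L\,q\cdot c$, the value of an action tends to its sum of $z$ over $J$. There are finitely many ways to hold one slot in each column. So for large $L$, a strictly larger sum always receives a strictly larger value. Take the least positive integer $L$ with this property.
\end{proof}

Taking $J=A$ and $z=x$ gives a type that always chooses a maximal row sum. So (iii) implies (ii), for every $n\ge2$. If $n=2$, an interval $\Gamma$ that violates (iii) is either a point mass or $\Delta(A)$, and the latter case is Remark~\ref{rem:two}. Clearly (ii) implies (i).

It remains to show that (i) fails if $n\ge3$ and every extreme point of $\Gamma$ has a zero coordinate. As before, assume that the support of $F$ contains $-2n,\dots,0$. Consider the context in which every column has the payoffs
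\[
x_{j1}=-(2n-1),\qquad x_{jk}=-(n-k+1)\quad(2\le k<n),\qquad x_{jn}=0 .
\]
Suppose that some array $t$ attains the Bayesian's gain. By Lemma~\ref{lem:sort} we may take $t$ sorted. In every arrangement, it must choose only actions with maximal row sum.

Let $y=(t_{l,n-1})_{l\in A}$. The minimum $V_\Gamma(y)$ is attained at an extreme point $q$, and $q_j=0$ for some $j$. Let $y'$ be $y$ with its $j$th coordinate replaced by $t_{jn}$. Then
\[
V_\Gamma(y)\le V_\Gamma(y')\le q\cdot y'=q\cdot y=V_\Gamma(y).
\]

Consider two arrangements. In every column other than $j$, actions $1$, $2$ and $3$ hold the ranks $n-1$, $1$ and $n$ respectively. In column $j$, action $3$ holds rank $1$, and actions $1$ and $2$ share the ranks $n$ and $n-1$ in either of the two possible ways. Any further actions hold the remaining slots.

The row sum of action $3$ is $-(2n-1)$. That of action $1$ is $-(2n-2)$ in one arrangement and $-2n$ in the other. That of action $2$ is at most $-(n-1)(2n-1)$, and any further row sums are at most $-3n$. So action $1$ is uniquely best in one arrangement, and action $3$ is uniquely best in the other. Yet neither action changes its subjective value between the two arrangements. This is a contradiction.

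The comparisons of row sums are strict, so the argument applies to all nearby contexts. These have positive probability. In no context can a type gain more than the Bayesian. Hence the Bayesian strictly dominates every type in $\Lambda_\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

Let $D$ be the length of the smallest interval containing the support of $F$. The number $\psi(p)$ is $1-p$ times the difference between the averages of $Q$ on $[1-p,1]$ and on $[0,1-p]$. Hence $\psi(p)\le D\log(1/p)$, and $\psi(p)/\log(1/p)\to\bar x-\xlow$ as $p\to1$. So $\bar x-\xlow\le K(F)\le D$.

Let $F_j$ and $Q_j$ be the empirical distribution and quantile functions of column $j$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} states that $\Prob(\sup|F_j-F|>\epsilon)\le2e^{-2n\epsilon^2}$. By a union bound, $\max_j\sup|F_j-F|\to0$ in probability. Since $\int_0^1|Q_j-Q|=\int|F_j-F|$, the same holds for $\eta=\max_j\int_0^1|Q_j-Q|$. By \eqref{eq:R},
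\begin{equation}\label{eq:approx}
|m_{j1}-\bar x|\le\eta,
\qquad
|R_j(k)-\psi(p)|\le 2\eta/p\quad\text{for }p=1-k/n .
\end{equation}
Also $u_k=H_n-H_{n-k}=\log(1/p)+o(1)$, uniformly for $p$ bounded away from $0$.

\medskip\noindent\emph{Upper bound.}
By \eqref{eq:gain} and \eqref{eq:budget},
\[
g^*_\Delta(C)\le(H_n-1)\max_{j,\ 1\le k<n}\frac{R_j(k)}{u_k}.
\]
Each ratio is a weighted average of $r_{j1},\dots,r_{jk}$, so it is at most $D$. Fix a small $\epsilon>0$ and write $p=1-k/n$. The following bounds are uniform in $j$ and $k$, with errors that tend to $0$ in probability.
\begin{itemize}
\item If $\epsilon\le p\le1-\epsilon$, the ratio is at most $K(F)+o(1)$, by \eqref{eq:approx}.
\item If $p<\epsilon$, it is at most $D/\log(1/\epsilon)+o(1)$, since $R_j(k)\le D$.
\item If $p>1-\epsilon$, it is at most $K(F)/(1-\epsilon)+o(1)$. Indeed, for $l\le k$ we have $r_{jl}\le m_{j,l+1}-\xlow\le(m_{j1}-\xlow)/(1-\epsilon)$.
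\end{itemize}
Taking expectations and then letting $\epsilon\to0$ gives $\limsup\gamma^*_\Delta/\log n\le K(F)$.

\medskip\noindent\emph{Lower bound.}
Fix $p\in(0,1)$ and let $k=\lfloor(1-p)n\rfloor$. Let $\sigma$ list the $k$ lowest slots of column $1$, then those of column $2$, and so on, followed by all other slots in a fixed order compatible with the ranks. Let $M$ be the number of columns with $\kappa_j\ge k$. The counts $\kappa_j$ are independent of the context, and each $R_j$ is nonnegative and nondecreasing. So \eqref{eq:gain} gives
\[
\gamma^*_\Delta\ge\E M\cdot\E R_1(k).
\]

If $M<n$, then $\sum_ju_{\kappa_j}\le(M+1)u_k$. In any case this sum is at most $nH_n$. The event $M=n$ requires some action to avoid the $k$ lowest slots in each of the first $n-1$ columns. This has probability at most $n(1-k/n)^{n-1}$, which is exponentially small. Thus \eqref{eq:budget} yields
\[
H_n-1\le(\E M+1)\,u_k+o(1).
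\]
Since $\E R_1(k)\to\psi(p)$ and $u_k\to\log(1/p)$, we get $\liminf\gamma^*_\Delta/\log n\ge\psi(p)/\log(1/p)$. Now take the supremum over $p$. The claim about $\mr$ follows from Theorem~\ref{thm:main}, because $\delta(C)\le D$.

\medskip\noindent\emph{The classic types, without atoms.}
Almost surely both types behave as elimination orders. The only ties are among the top slots under $\tau^{reg}$, and these are irrelevant because at most one action can hold only top slots.

Fix a small $\epsilon>0$. Call a slot \emph{low} if its payoff is at most $\xlow+\epsilon$, and \emph{high} if its payoff exceeds $\xlow+2\epsilon$. Put $c=F(\xlow+\epsilon)/2>0$ and $c'=F(\xlow+2\epsilon)+\epsilon$. With probability tending to one, $\eta\le\epsilon$ and every column has at least $cn$ low slots, at most $c'n$ slots that are not high, and a maximum of at least $\xlow+D-\epsilon$.

In such a context, low slots have regret at least $D-2\epsilon$, and high slots have smaller regret than that. So both types put all low slots before all high slots. A high slot is opened only if some action avoids all low slots. The total weight of the high slots is therefore at most $n^3(1-c)^n$, which tends to $0$.

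Every other slot has $k\le c'n$, and hence $R_j(k)\le Dk/n\le c'D$. For these slots,
\[
|r_{jk}-(\bar x-\xlow)|\le R_j(k)+|m_{j1}-\bar x|+|x_{jk}-\xlow|\le c'D+3\epsilon .
\]
In the remaining contexts, the gain lies between $0$ and $D(H_n-1)$. Since $c'\to0$ as $\epsilon\to0$, Proposition~\ref{prop:formula} gives $\gamma(\tau,\Delta)/(H_n-1)\to\bar x-\xlow$.

\medskip\noindent\emph{The classic types, with finite support.}
Except with exponentially small probability, every row contains the smallest possible payoff and every column contains the largest. Both types are then indifferent among all actions, and the conditional expectation of $S_I$ given the game is $0$. Since $|S_I|\le nD$ always, their advantages tend to $0$. \qed

\subsection{Proof of Theorem~\ref{thm:span}}\label{app:span}

Write $s=s(\Gamma)$, and let $D$ be as in the previous proof.

\medskip\noindent\emph{Upper bound.}
The minimum defining $V_\Gamma(y)$ can be taken over the extreme points of $\Gamma$, and this set is invariant under permutations. Among the permutations of a given belief, the minimum is attained by putting the largest weights on the smallest entries of $y$. So $V_\Gamma(y)$ depends only on the $s$ smallest entries of $y$.

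Fix a context and an array, which we may take sorted by Lemma~\ref{lem:sort}. List the slots by nondecreasing value, respecting ranks. Put
\[
\nu=\min\big(n,\ 2s+\lceil16\log n\rceil\big).
\]
Let $B$ consist of the first $n\nu$ slots, of which $b_j$ lie in column $j$.

The number of slots of $B$ held by a given action is a sum of independent indicators with total mean $\nu$. If $\nu=n$, this number is $n$. Otherwise $s\le\nu/2$, and the Chernoff bound shows that it is below $s$ with probability at most $e^{-\nu/8}\le n^{-2}$. So, with probability at least $1-1/n$, every action holds at least $s$ slots of $B$. This event is determined by the holders of the slots in $B$. When it occurs, those holders also determine the values of all actions.

Let $Y_i$ be the conditional expectation of $S_i$ given the holders of the slots in $B$. We have $\max_iY_i\ge0$, because $\sum_iY_i=0$, and $|S_I|\le nD$. The gain is therefore at most
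\[
\E\max_iY_i+D .
\]

Each $Y_i$ is a sum of independent centered terms, one for each column, bounded in absolute value by $D$. The term of column $j$ takes a fixed value unless $i$ holds a slot of $B$ in that column, and it never differs from that value by more than $D$. So its variance is at most $D^2b_j/n$, and the variances sum to at most $D^2\nu$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ now gives $\E e^{\zeta Y_i}\le e^{\zeta^2D^2\nu}$ for $0<\zeta\le1/D$.

Since $\nu\ge\log n$, we may take $\zeta=\sqrt{(\log n)/\nu}\,/D$. Then
\[
\E\max_iY_i\le\frac1\zeta\log\sum_i\E e^{\zeta Y_i}\le2D\sqrt{\nu\log n}.
\]
Finally, $\nu\le16(s+\log n)$ and $(s+\log n)\log n\ge1$. So the upper bound holds with $c_2=9D$.

\medskip\noindent\emph{Lower bound.}
Generate the game as $\pi(i,j)=Q(X_{ij})$, with independent $X_{ij}$ uniform on $(0,1)$, and rank the actions in each column by the $X_{ij}$. Let $\xi_{ij}$ be the sign of $X_{ij}-1/2$. Given all the signs, the expectation of $\pi(i,j)-\bar x$ is $\beta\xi_{ij}$, where $\beta=\psi(1/2)>0$.

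The sorted columns of $X$ determine the context and the sign of each slot, and they are independent of the arrangement. Conditioning on them shows that an array which depends on the signs of the slots has expected gain at most $\gamma^*_\Gamma$. We may therefore use such arrays.

Let $\ell=\lfloor\log_2n\rfloor$. Among $n$ independent uniform strings of $\ell$ signs, an all-positive string exists with probability
\[
1-(1-2^{-\ell})^n\ge1-1/e .
\]
Any rule that picks an all-positive string whenever one exists thus obtains an expected sum of signs of at least $\ell(1-2/e)\ge\ell/4$.

Suppose first that $s\le\ell$. Give value $-1$ to the slots with negative sign in the first $\ell$ columns, and value $0$ to all others. A symmetric convex set of beliefs contains $\bar\mu$. So an action has value $0$ if its first $\ell$ signs are all positive, and a negative value otherwise. The choice depends only on the signs in these columns, and the other columns contribute $0$ in expectation. Hence $\gamma^*_\Gamma\ge\beta\ell/4$.

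Suppose now that $s>\ell$, and let $b=\lfloor s/\ell\rfloor\ge s/(2\ell)$. Choose a set $J$ of $b\ell$ columns within the support of an extreme point of $\Gamma$. Apply Lemma~\ref{lem:emulate} with $z_{jk}$ equal to the sign of slot $(j,k)$. The resulting choice depends only on the signs in the columns of $J$, so
\[
\gamma^*_\Gamma\ge\beta\,\E\max_i\sum_{j\in J}\xi_{ij}.
\]

Split $J$ into $\ell$ blocks of size $b$. The sum $T$ of an action's signs in one block has $\E T^2=b$ and $\E T^4\le3b^2$. So $\E|T|\ge\sqrt{b/3}$, by H\"older's inequality. Condition on the signs of all the block sums, tossing a fair coin when a sum is zero. These signs form $n$ independent uniform strings of length $\ell$, and each block sum has conditional mean $\pm\E|T|$. Jensen's inequality gives
\[
\gamma^*_\Gamma\ge\beta\sqrt{\frac b3}\cdot\frac\ell4\ge\frac\beta{10}\sqrt{s\ell}.
\]

In both cases $\gamma^*_\Gamma\ge(\beta/10)\sqrt{\max(s,\ell)\,\ell}$. Since $\ell\ge\frac12\log n$, the lower bound follows. \qed

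\begin{thebibliography}{BCH08}

\bibitem[AW13]{AW13}
I.~Alger and J.~W. Weibull. Homo moralis: Preference evolution under incomplete information and assortative matching. \emph{Econometrica}, 81:2269--2302, 2013.

\bibitem[BCH08]{BCH08}
M.~Baucells, J.~A. Carrasco, and R.~M. Hogarth. Cumulative dominance and heuristic performance in binary multiattribute choice. \emph{Operations Research}, 56:1289--1304, 2008.

\bibitem[DEY07]{DEY07}
E.~Dekel, J.~C. Ely, and O.~Yilankaya. Evolution of preferences. \emph{The Review of Economic Studies}, 74:685--704, 2007.

\bibitem[Gal17]{Gal17}
P.~Galeazzi. \emph{Play Without Regret}. PhD thesis, University of Amsterdam, ILLC Dissertation Series DS-2017-01, 2017.

\bibitem[GF15]{GF15}
P.~Galeazzi and M.~Franke. Smart transformations: The evolution of choice principles. arXiv:1505.07054, 2015.

\bibitem[GF17]{GF17}
P.~Galeazzi and M.~Franke. Smart representations: Rationality and evolution in a richer environment. \emph{Philosophy of Science}, 84:544--573, 2017.

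\bibitem[GG21]{GG21}
P.~Galeazzi and A.~Galeazzi. The ecological rationality of decision criteria. \emph{Synthese}, 198:11241--11264, 2021.

\bibitem[Git79]{Git79}
J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society, Series B}, 41:148--177, 1979.

\bibitem[GS89]{GS89}
I.~Gilboa and D.~Schmeidler. Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics}, 18:141--153, 1989.

\bibitem[Mas90]{Mas90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability}, 18:1269--1283, 1990.

\bibitem[May82]{May82}
J.~Maynard Smith. \emph{Evolution and the Theory of Games}. Cambridge University Press, 1982.

\bibitem[Mye81]{Mye81}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem[Qui94]{Qui94}
J.~Quiggin. Regret theory with general choice sets. \emph{Journal of Risk and Uncertainty}, 8:153--165, 1994.

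\bibitem[RB07]{RB07}
L.~Rayo and G.~S. Becker. Evolutionary efficiency and happiness. \emph{Journal of Political Economy}, 115:302--337, 2007.

\bibitem[Rob01]{Rob01}
A.~J. Robson. The biological basis of economic behavior. \emph{Journal of Economic Literature}, 39:11--33, 2001.

\bibitem[Roc70]{Roc70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sav51]{Sav51}
L.~J. Savage. The theory of statistical decision. \emph{Journal of the American Statistical Association}, 46:55--67, 1951.

\bibitem[Sid75]{Sid75}
J.~B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. \emph{Operations Research}, 23:283--298, 1975.

\bibitem[Sim90]{Sim90}
H.~A. Simon. Invariants of human behavior. \emph{Annual Review of Psychology}, 41:1--19, 1990.

\bibitem[SM06]{SM06}
M.~Schmitt and L.~Martignon. On the complexity of learning lexicographic strategies. \emph{Journal of Machine Learning Research}, 7:55--83, 2006.

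\bibitem[Smi56]{Smi56}
W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.

\bibitem[SS16]{SS16}
J.~Steiner and C.~Stewart. Perceiving prospects properly. \emph{American Economic Review}, 106:1601--1631, 2016.

\bibitem[Sug93]{Sug93}
R.~Sugden. An axiomatic foundation for regret theory. \emph{Journal of Economic Theory}, 60:159--180, 1993.

\bibitem[Tve72]{Tve72}
A.~Tversky. Elimination by aspects: A theory of choice. \emph{Psychological Review}, 79:281--299, 1972.

\bibitem[Yit79]{Yit79}
S.~Yitzhaki. Relative deprivation and the Gini coefficient. \emph{The Quarterly Journal of Economics}, 93:321--324, 1979.

\end{thebibliography}

\end{document}
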